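# Sharp bounds on Gibbs sampling and replica exchange in linear fully Bayesian inversions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sato, Fukahata & Nozue (2022) found that the posterior mean of a fully Bayesian inversion can have an exponentially small joint posterior value. They inferred that ordinary Monte Carlo methods need a time exponential in the number $M$ of model parameters. We determine how far this holds for Gibbs sampling and replica exchange. The setting is a linear Gaussian inversion of $N$ data with a full-rank prior, a logarithmically uniform hyperprior and a search interval of logarithmic length $L$ for the regularisation weight.

First, we show that the relaxation time of the Gibbs sampler is $e^B$ up to polynomial factors, where $2B$ is the highest barrier in the curve of Akaike's Bayesian information criterion (ABIC). Second, we prove the same lower bound for replica exchange with a tempered likelihood, for every observation equation, data set and temperature ladder. The bound also holds when the whole posterior is tempered, provided that the profile of the joint posterior is monotone. Third, we find the exact worst-case exponent. For fixed $L$ and $M\ge N/2$, the longest Gibbs relaxation time is $[\cosh(L/4)]^{N/2}$ up to polynomial factors, and at fixed $N$ it grows only linearly in $M$. Finally, for data generated by the assumed model, the expected Gibbs relaxation time is at most $150(M+N)L^2$ for every observation equation.

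## 1 INTRODUCTION

A fully Bayesian inversion treats the variances of the observation error and of the prior as unknowns. It is usually solved by sampling their joint posterior with the model parameters (Fukuda & Johnson 2008). ABIC instead integrates the model parameters out first (Akaike 1980; Yabuki & Matsu'ura 1992).

Sato et al. (2022), hereafter SFN, compared these reductions. They showed that the peak of the joint posterior becomes underfitted or overfitted as $M$ increases, and that its height exceeds the value at the ABIC estimate by a factor growing exponentially in $M$. On this basis they cautioned that sampling could take exponential time for $M\gtrsim N$, and they doubted that rare-event methods such as replica exchange would remove the difficulty. A ratio of densities does not bound the running time of a Markov chain, so both points remained unproved.

Earlier analyses cover parts of the problem. Agapiou et al. (2014) showed that the Gibbs update of the prior variance slows down under grid refinement, on a time scale proportional to $M$. Marginal likelihoods and posteriors of variance components can be multimodal (Liu & Hodges 2003; Gross et al. 2012). The usual remedy for multimodality is replica exchange (Hukushima & Nemoto 1996; Sambridge 2014), which provably replaces exponential times by polynomial ones in some settings (e.g. Son 2026). It can also fail. Bhatnagar & Randall (2004) proved this for a Potts model, and Woodard et al. (2009) gave sufficient conditions for failure. Bandeira et al. (2023) constructed nonlinear regression problems in which free-energy barriers trap local samplers.

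Those lower bounds exhibit particular hard targets. The present study gives upper and lower bounds that agree, up to polynomial factors, on every instance of the linear model specified below. First, we identify the barrier of the ABIC curve as the quantity that sets the cost. Second, we show that tempering the likelihood never removes this cost. We then maximise the barrier over all problems and contrast the result with data that obey the model. To our knowledge, the instance-wise bound for replica exchange, the exact exponent and the design-independent average bound are new. The proofs are given in the appendices.

## 2 FRAMEWORK

### 2.1 Fully Bayesian inversion

We consider $N\ge2$ data $\mathbf d\neq\mathbf 0$ and $M$ model parameters $\mathbf a$, with

$$\mathbf d=\mathbf{Ha}+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf E),\qquad \mathbf a\sim\mathcal N(\mathbf 0,\rho^2\mathbf G^{-1}).$$

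The matrix $\mathbf H$ is arbitrary, and $\mathbf E$ and $\mathbf G$ are positive definite. We write $u=\ln\sigma^2$, $v=\ln\rho^2$, $\alpha^2=\sigma^2/\rho^2$ and $t=\ln\alpha^2=u-v$.

The hyperprior is uniform in $(u,v)$, which is the logarithmic hyperprior considered by SFN. As in their computations, $t$ is confined to a search interval $I=[t_-,t_+]$. We assume that its length $L$ is at least 1. These assumptions apply throughout the paper.

With respect to $d\mathbf a\,du\,dv$, the joint posterior is proportional to $\mathcal{LP}$ on $t\in I$, where

$$\mathcal L=\exp(-Nu/2-Ue^{-u}),\qquad \mathcal P=\exp(-Mv/2-Ve^{-v}),$$

$U=(\mathbf d-\mathbf{Ha})^{\rm T}\mathbf E^{-1}(\mathbf d-\mathbf{Ha})/2$ and $V=\mathbf a^{\rm T}\mathbf{Ga}/2$.

A linear change of variables gives $\mathbf E=\mathbf I$ and $\mathbf G=\mathbf I$. In these variables, let $\lambda_1,\dots,\lambda_N\ge0$ be the eigenvalues of $\mathbf{HH}^{\rm T}$, and let $y_i$ be the components of $\mathbf d$ along its eigenvectors. For all real $t$, define

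$$A_i(t)=\frac{e^t}{e^t+\lambda_i},\qquad s(t)=\sum_i y_i^2A_i(t),$$

$$\ell(t)=-\frac N2\ln s+\frac12\sum_i\ln A_i,\qquad m(t)=-\frac{N+M}2\ln s+\frac M2t. \tag{1}$$

Up to constants, $-2\ell$ is the ABIC function of SFN, and $-2m$ is their minimisation function for the maximum a posteriori (MAP) estimate. The marginal posterior of $t$ is proportional to $e^{\ell}$ on $I$. Since $A_i'=A_i(1-A_i)$, we have

$$0\le(\ln s)'\le1,\qquad |\ell'|\le N/2. \tag{2}$$

We define the *ABIC barrier* as

$$B=\max_{t_-\le t_1\le t_2\le t_3\le t_+}\big[\min\{\ell(t_1),\ell(t_3)\}-\ell(t_2)\big]. \tag{3}$$

It vanishes exactly when $\ell$ is unimodal on $I$.

### 2.2 Samplers and their relaxation time

For a Markov chain $X_0,X_1,\dots$ in equilibrium, the relaxation time $T$ is the smallest constant such that

$$\operatorname{Var}f\le T\cdot\tfrac12\,\mathbb E[f(X_1)-f(X_0)]^2 \tag{4}$$

for all square-integrable $f$. For a reversible chain, $T$ is the inverse spectral gap, and an $n$-step sample mean of $f$ has variance at most $2T\operatorname{Var}f/n$.

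The *Gibbs sampler* chooses $\mathbf a$ or $(u,v)$ with equal probabilities and redraws it from its conditional posterior. We denote its relaxation time by $T_{\rm G}$.

*Replica exchange* uses a ladder $1=\beta_1>\dots>\beta_K>0$. In equilibrium the replicas are independent, and replica $k$ has density proportional to $\pi_{\beta_k}$ on $t\in I$. We treat two choices:

1. Likelihood tempering takes $\pi_\beta=\mathcal L^\beta\mathcal P$, which is normalisable for every $\beta>0$.
2. Posterior tempering takes $\pi_\beta=(\mathcal{LP})^\beta$, which is normalisable for $\beta>M/(N+M)$.

Each step is one of the following moves, selected at random independently of the state.

- **Model move:** change $\mathbf a$ in one replica by any rule that preserves its conditional distribution given $(u,v)$.
- **Hyperparameter move:** change $(u,v)$ in one replica by any rule that preserves their conditional distribution given $\mathbf a$.
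- **Exchange:** swap the states of any two replicas with the Metropolis acceptance probability.

The case $K=1$ includes the Gibbs sampler and its variants with Metropolis or Hamiltonian updates within each block.

## 3 COST OF SAMPLING THE JOINT POSTERIOR

### 3.1 The Gibbs sampler and the ABIC barrier

The Gibbs sampler moves in the joint space, but its speed is set by the marginal curve $\ell$.

**Theorem 1.** *For every problem of §2.1,*

$$\max\left\{\frac{e^B}{4N^2L^2},\ \frac{M-N}{2N}\right\}\le T_{\rm G}\le150\,(M+N)L^2e^B. \tag{5}$$

The first lower bound is the case $K=1$ of Theorem 2. The other bounds are derived in Appendix A. The gap between the joint posterior values of the MAP and ABIC estimates does not enter eq. (5).

### 3.2 Replica exchange

**Theorem 2.** *Consider any problem of §2.1 and any ladder. Assume either likelihood tempering, or posterior tempering with $m$ monotone on $I$. Then replica exchange has*

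$$T\ge\frac{e^B}{4N^2L^2}. \tag{6}$$

*For likelihood tempering, let $t_2<t_3$ be points of $I$ with $\Delta:=\ell(t_3)-\ell(t_2)\ge1$. Let $S$ be the event that every replica $k$ has $t>t_2+\ln\beta_k$. If the chain starts from equilibrium conditioned on $S$, then*

$$\Pr(\text{the chain leaves }S\text{ within }n\text{ steps})\le2nNLe^{-\Delta}. \tag{7}$$

Under these assumptions, eqs (5) and (6) show that no ladder improves on the Gibbs sampler by more than a factor $600(M+N)N^2L^4$.

The proof (Appendix B) rests on the marginal distribution of $t$ in a heated replica. Under likelihood tempering, its logarithm is

$$\ell(\tau)+(1-\beta)\frac N2\ln s(\tau)+\text{const},\qquad \tau=t-\ln\beta. \tag{8}$$

Heating thus leaves $\ell$ at full strength and adds a nondecreasing function to it. Seen from the smoother side, every valley stays at least as deep as before.

Under posterior tempering, the logarithm of the marginal is

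$$\ell(t)-(1-\beta)m(t)+\text{const}. \tag{9}$$

A monotone $m$ has the same effect from one of the two sides. This is the situation in which the local maximum of the joint posterior has vanished, as SFN observed for large $M$. Because $(\ln s)'\le\max_i(1-A_i)$, it holds for all data once $M\ge Ne^{-t_-}\max_i\lambda_i$.

### 3.3 The highest possible barrier

Let $g(\alpha^2)=\prod_i(\alpha^2+\lambda_i)^{1/N}$. Let $\bar g$ be the affine function of $\alpha^2$ that agrees with $g$ at both ends of the search interval, and write $\bar g\propto\alpha^2+\lambda_*$. For $r>0$, define

$$b(r)=\max_{\substack{0\le q\le\min(r,1)\\0\le\theta\le1}}\Big[(1-q)\ln(1-\theta+\theta e^L)-\ln\big(1-\theta+\theta e^{(1-q)L}\big)\Big]. \tag{10}$$

**Theorem 3.** *In the setting of §2.1, the following hold.*

*(i) For given $\mathbf H$, $\mathbf E$ and $\mathbf G$, all data satisfy $B\le(N/2)\ln\max_I(g/\bar g)$. Equality holds if $\lambda_*$ is one of the $\lambda_i$ and the data lie along its eigenvector.*

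*(ii) The supremum of $B$ over all problems with $N$ data and $M$ model parameters satisfies*

$$\frac N2\,b(M/N)-\frac L2\le\sup B\le\frac N2\,b(M/N). \tag{11}$$

*(iii) For $r\ge1/2$, $b(r)=\ln\cosh(L/4)$. For $r\le1/2$,*

$$2r\ln\cosh(L/4)\le b(r)\le4r(1-r)\ln\cosh(L/4).$$

The proof is in Appendix C. For fixed $L$ and $M\ge N/2$, Theorems 1 and 3 give

$$\ln\sup T_{\rm G}=\frac N2\ln\cosh\frac L4+\mathcal O\big(\ln(M+N)\big). \tag{12}$$

The worst-case exponent is therefore of order $M$ while $M\le N/2$, and it stops increasing at $M=N/2$. At fixed $N$, the worst-case time grows linearly in $M$, by eq. (5). For the interval $10^{-4}\le\alpha^2\le10^4$ of SFN, the exponential factor in eq. (12) is about $7.07^N$.

### 3.4 Data generated by the model

**Theorem 4.** *Fix any $\mathbf H$, $\mathbf E$ and $\mathbf G$ as in §2.1. Generate $\mathbf a$ from the prior and $\mathbf d$ from the observation equation, with any true values $\sigma_0^2,\rho_0^2>0$. Then the average over the data satisfies*

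$$\mathbb E\,T_{\rm G}\le150\,(M+N)L^2. \tag{13}$$

No condition on the spectrum is needed, and the true ratio $\sigma_0^2/\rho_0^2$ may lie outside the search interval (Appendix D). By Markov's inequality, data with an exponentially long Gibbs relaxation time are exponentially improbable under the model.

## 4 A SYNTHETIC EXAMPLE

Theorem 3(i) points to data concentrated on one eigenvector. For Laplacian smoothing on a regular grid, such data are sinusoids. We therefore examine a finite-difference analogue of the first synthetic test of SFN, with a shorter wavelength.

### 4.1 Model setting

Take $M=N$ with $N+1$ divisible by 3. Set $\mathbf H=\mathbf E=\mathbf I$ and $\mathbf G=\mathbf D^2$, where $\mathbf D$ is the tridiagonal matrix with entries $(-1,2,-1)$. The search interval is $10^{-4}\le\alpha^2\le10^4$. The data are

$$d_j=\sin(\pi j/3)+e_j,\qquad j=1,\dots,N,$$

with independent Gaussian errors of standard deviation $0.1$.

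### 4.2 Results

**Corollary.** *As $N\to\infty$, both of the following quantities tend to zero in probability over the data:*

- *the posterior probability of $\alpha^2>3$;*
- *the probability that the replica at $\beta=1$ leaves $\alpha^2>3$ within $1.38^N$ steps, for likelihood tempering with any ladder, started as in Theorem 2 with $t_2=\ln3$.*

*Proof.* The eigenvalues of $\mathbf D$ are $\mu_i=2-2\cos[i\pi/(N+1)]$, their product is $N+1$, and $\lambda_i=\mu_i^{-2}$. The signal is an eigenvector with $\mu=1$ and squared norm $(N+1)/2$.

By Riemann sums and Jensen's formula, $\prod_i(1+\alpha^2\mu_i^2)^{1/N}$ converges to the concave function

$$\gamma(\alpha^2)=\alpha^2\zeta^2,\qquad \zeta+\zeta^{-1}=\tfrac12\big(\alpha^{-1}+\sqrt{16+\alpha^{-2}}\big),\quad\zeta>1.$$

In particular, $\gamma(10^{-4})<1.001$, $\gamma(3)=9$ and $11500<\gamma(10^4)<11530$.

Let $\bar A=\lim N^{-1}\sum_iA_i$. The mean of $\mu_i^2$ tends to 6, so $\bar A\le\min(1,6\alpha^2)$. The law of large numbers gives

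$$\frac N2e^{2\ell/N}\to\Lambda(\alpha^2):=\frac1{\gamma(\alpha^2)\,[(1+\alpha^2)^{-1}+0.02\,\bar A/\alpha^2]}.$$

The convergence is uniform on $I$ by eq. (2). The values above yield

$$\Lambda(10^{-4})>0.89,\qquad\Lambda(3)\le4/9,\qquad\Lambda(10^4)>0.85.$$

We also have $\Lambda\le(1+\alpha^2)/\gamma$. This ratio of an affine to a concave function attains its maximum over $[3,10^4]$ at an endpoint, so $\Lambda<0.87$ there. Comparison with $\Lambda(10^{-4})$ proves the first statement.

For the second, take $t_3=t_+$. Then $e^\Delta\ge1.91^{N/2}>1.382^N$ with probability tending to one, and eq. (7) applies. ∎

## 5 DISCUSSION AND CONCLUSIONS

The exponential cost anticipated by SFN does occur, even for a noisy sinusoid under Laplacian smoothing. Their doubt about replica exchange holds in a strong form: with a tempered likelihood, it gives no more than a polynomial gain on any problem of §2.1.

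The cause and the range of the difficulty differ from those they proposed. The cost is governed by barriers in the ABIC curve, and the rarity of the posterior mean in the joint space has no separate effect. The barrier is at most $(N/2)\ln\cosh(L/4)$ however fine the grid is. No lower bound exponential in $M$ can therefore hold for the Gibbs sampler at fixed $N$ and $L$.

Our lower bounds concern the moves of §2.2. They extend, with the loss of a factor $e^{N\delta}$, to simultaneous updates of $\mathbf a$ and $(u,v)$ that change $t$ by at most $\delta$ (Appendix B). We have not treated large simultaneous updates, multicanonical weights, other hyperpriors, rank-deficient priors or nonlinear problems. Our upper bounds concern the relaxation time and do not include burn-in from an arbitrary initial state.

The linear problem itself remains easy. One can draw $t$ from $e^\ell$ by one-dimensional quadrature and then draw the other variables conditionally (cf. Fox & Norton 2016). This is the two-stage reduction that SFN recommend, and it is unaffected by $B$.

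## APPENDIX A: RELAXATION TIME OF THE GIBBS SAMPLER

We combine the maximal-correlation description of a two-block sampler (Liu et al. 1994) with a two-scale variance decomposition (cf. Grunewald et al. 2009).

### A1 Two Poincaré inequalities

Put $x=\ln[s(t)e^{-u}/2]$. Integrating out $\mathbf a$ shows that $t$ and $x$ are independent under the posterior. Their densities are $p(t)\propto e^{\ell(t)}$ and a multiple of $\exp(Nx/2-e^x)$.

For an integer $j\ge1$, the variance of $\ln\chi^2_j$ is the trigamma function at $j/2$, so

$$2/j\le\operatorname{Var}\ln\chi^2_j\le6/j. \tag{A1}$$

A log-concave distribution on the line satisfies $\operatorname{Var}f\le12\operatorname{Var}(x)\,\mathbb Ef'^2$ (Bobkov 1999). Since $2e^x\sim\chi^2_N$, we obtain

$$\operatorname{Var}f(x)\le(72/N)\,\mathbb Ef'(x)^2. \tag{A2}$$

For any $t_0\in I$, the Cauchy–Schwarz inequality gives $[f(t)-f(t_0)]^2\le|\int_{t_0}^t p^{-1}|\;\mathbb Ef'^2$. Averaging over $t$ yields

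$$\operatorname{Var}f(t)\le\Xi(t_0)\,\mathbb Ef'(t)^2,\qquad \Xi(t_0):=\int_I\left|\int_{t_0}^te^{\ell(t)-\ell(t')}dt'\right|dt. \tag{A3}$$

### A2 Upper bound

Given $(t,x)$, the vector $\mathbf a$ is Gaussian. Its mean is $(\mathbf H^{\rm T}\mathbf H+e^t\mathbf I)^{-1}\mathbf H^{\rm T}\mathbf d$ and its covariance is $\sigma^2(\mathbf H^{\rm T}\mathbf H+e^t\mathbf I)^{-1}$, where $\sigma^2=s(t)e^{-x}/2$.

The Fisher information of this family with respect to $x$ is $J_x=M/2$. By eq. (2), the logarithm of each covariance eigenvalue has a $t$-derivative in $[-1,1]$. Adding the contribution of the mean, we find

$$J_t\le\frac M2+\frac1{\sigma^2}\sum_iy_i^2A_i^2(1-A_i)\le\frac M2+\frac{e^x}2.$$

The average of $J_t$ over $x$ is thus at most $M/2+N/4$.

Let $f(\mathbf a)$ be bounded. Put $k(t,x)=\mathbb E[f\mid t,x]$ and $w(t,x)=\operatorname{Var}(f\mid t,x)$. Each derivative of $k$ is the conditional covariance of $f$ with a score, so

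$$(\partial_xk)^2\le J_xw,\qquad(\partial_tk)^2\le J_tw.$$

Let $\bar k(t)$ be the average of $k$ over $x$. Independence and the Cauchy–Schwarz inequality give $\bar k'^2\le(M/2+N/4)\,\mathbb E[w\mid t]$. Applying eqs (A2) and (A3) to $\operatorname{Var}k=\mathbb E\operatorname{Var}(k\mid t)+\operatorname{Var}\bar k$, we obtain

$$\operatorname{Var}k\le C\,\mathbb Ew,\qquad C=\frac{36M}N+\Big(\frac M2+\frac N4\Big)\Xi(t_0).$$

Since $\operatorname{Var}f=\operatorname{Var}k+\mathbb Ew$, the maximal correlation $\eta$ between $\mathbf a$ and $(u,v)$ satisfies $\eta^2\le C/(1+C)$.

The Gibbs operator is the average of two orthogonal projections. On functions of mean zero, their product has norm $\eta$, so their average has norm at most $(1+\eta)/2$. Hence

$$T_{\rm G}\le\frac2{1-\eta}\le\frac4{1-\eta^2}\le4+\frac{144M}N+(2M+N)\,\Xi(t_0). \tag{A4}$$

Take $t_0$ to be a maximiser of $\ell$ on $I$. For $t'$ between $t_0$ and $t$, eq. (3) gives $\ell(t)-\ell(t')\le B$. Thus $\Xi(t_0)\le L^2e^B/2$, which proves the upper bound in eq. (5).

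### A3 Linear lower bound

Suppose $M>N$. Since $v=\ln[s(t)/2]-t-x$, eq. (A1) gives $\operatorname{Var}v\ge2/N$.

Project $\mathbf a$ onto an $(M-N)$-dimensional subspace of the kernel of $\mathbf H$. Given $(u,v)$, the logarithm of the squared norm of this projection is distributed as $v+\ln\chi^2_{M-N}$. Using it to predict $v$ shows that $\mathbb E\operatorname{Var}(v\mid\mathbf a)\le6/(M-N)$.

For $f=v$, the right-hand side of eq. (4) equals $T_{\rm G}\,\mathbb E\operatorname{Var}(v\mid\mathbf a)/2$. Therefore $T_{\rm G}\ge2(M-N)/(3N)$. ∎

## APPENDIX B: LOWER BOUND FOR REPLICA EXCHANGE

As in Woodard et al. (2009), we bound the equilibrium flow out of a set. Here the boundary of the set moves with the temperature, so exchanges can also cross it. A convexity argument controls those crossings.

### B1 Tempered marginals

Let $\phi(\beta,t)=\ln\int\pi_\beta\,d\mathbf a\,du$, with $t$ held fixed. For likelihood tempering, the integral over $\mathbf a$ is a constant multiple of

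$$e^{-\beta Nu/2}\prod_iA_i(\tau)^{1/2}\exp[-\beta s(\tau)e^{-u}/2],\qquad\tau=t-\ln\beta.$$

For posterior tempering, it is a $\beta$-dependent multiple of

$$e^{-[\beta(N+M)-M]u/2-(1-\beta)Mt/2}\prod_iA_i(t)^{1/2}\exp[-\beta s(t)e^{-u}/2].$$

Integration over $u$ gives eqs (8) and (9), together with the ranges of $\beta$ stated in §2.2.

In both cases $|\partial_t\phi|\le N$. This follows from eq. (2), using $1-\beta<N/(N+M)$ for posterior tempering. Consequently, for every interval $J$ of length at least $1/N$,

$$\int_Je^{\phi(\beta,t)}dt\ge\frac{1-e^{-1}}N\sup_Je^{\phi}\ge\frac1{2N}\sup_Je^{\phi}. \tag{B1}$$

### B2 The smoother side under likelihood tempering

Fix $t_2$, $t_3$ and $\Delta\ge1$ as in Theorem 2. Define

$$c_\beta=t_2+\ln\beta,\qquad R_\beta=\{t\in I:t>c_\beta\},$$

$$Z_\beta=\int_{R_\beta}e^{\phi(\beta,t)}dt,\qquad Q(\beta)=\sup_{t\in R_\beta}\phi(\beta,t).$$

The interval $R_\beta$ contains $(t_2,t_3]$, whose length is at least $2/N$ by eq. (2). Equation (B1) therefore gives

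$$Z_\beta\ge e^{Q(\beta)}/(2N). \tag{B2}$$

If $c_\beta\in I$, then $t_3+\ln\beta\in R_\beta$. Because $s$ is nondecreasing, eq. (8) gives

$$\phi(\beta,c_\beta)\le\phi(\beta,t_3+\ln\beta)-\Delta\le Q(\beta)-\Delta. \tag{B3}$$

We claim that the continuous function $Q$ is convex on $(0,1]$. Fix $\beta_0\in(0,1)$. The supremum $Q(\beta_0)$ is attained at some $t^*>c_{\beta_0}$. This follows from eq. (B3) if $c_{\beta_0}\in I$, and from compactness otherwise. Hence $Q\ge\phi(\cdot,t^*)$ near $\beta_0$, with equality at $\beta_0$.

The function $\phi(\cdot,t^*)$ is convex by Hölder's inequality. Thus $Q$ has a local supporting line at every interior point. If $Q$ exceeded one of its chords, the excess would have a leftmost maximiser in the interior. A local supporting line there would force the excess to be locally constant, which is a contradiction. This proves the claim.

### B3 Probability of leaving $S$

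Start from equilibrium conditioned on $S$. We show that each move leaves $S$ with probability at most $\varepsilon:=2NLe^{-\Delta}$. A model move does not change $t$ and cannot leave $S$.

**Hyperparameter moves.** Consider level $\beta$. No exit is possible unless $c_\beta\in I$. Given $\mathbf a$, the density of $(u,v)$ is log-concave on a strip. By Prékopa's theorem, the conditional density $p_\beta(t\mid\mathbf a)$ is log-concave, and hence unimodal.

The side of $c_\beta$ away from the mode therefore has conditional probability at most $Lp_\beta(c_\beta\mid\mathbf a)$. The move preserves the conditional distribution, so its flows across $c_\beta$ in the two directions are equal, and both obey this bound. Averaging over $\mathbf a$ and conditioning on $R_\beta$ bounds the exit probability by

$$Le^{\phi(\beta,c_\beta)}/Z_\beta\le\varepsilon,$$

where we used eqs (B2) and (B3).

**Exchanges.** Consider levels $\beta<\beta'$ with states $X$ and $X'$. Since $R_{\beta'}\subset R_\beta$, an exit requires the $t$-coordinate of $X$ to lie in $R_\beta\setminus R_{\beta'}$. The exit probability is

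$$\int_{R_\beta\setminus R_{\beta'}}\int_{R_{\beta'}}\frac{\min\{\pi_\beta(X)\pi_{\beta'}(X'),\ \pi_{\beta'}(X)\pi_\beta(X')\}}{Z_\beta Z_{\beta'}}\,dX'\,dX,$$

where the domains restrict the $t$-coordinates. Integrating each term of the minimum over $X'$ bounds this by

$$\int_{R_\beta\setminus R_{\beta'}}\min\left\{\frac{\pi_\beta(X)}{Z_\beta},\ \frac{\pi_{\beta'}(X)}{Z_{\beta'}}\right\}dX. \tag{B4}$$

For $t$ in this domain, put $\hat\beta=e^{t-t_2}\in(\beta,\beta']$, so that $c_{\hat\beta}=t$. Write $\hat\beta=(1-\theta)\beta+\theta\beta'$. A minimum is at most a weighted geometric mean. By eq. (B2) and the convexity of $Q$, the integrand in (B4) is therefore at most

$$\frac{\pi_{\hat\beta}(X)}{Z_\beta^{1-\theta}Z_{\beta'}^{\theta}}\le2N\pi_{\hat\beta}(X)\,e^{-Q(\hat\beta)}.$$

At fixed $t$, its integral over $(\mathbf a,u)$ is at most $2Ne^{-\Delta}$ by eq. (B3). Integration over $t$ gives the bound $\varepsilon$.

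**Several steps.** Kill the chain when it leaves $S$. By invariance and induction, the distribution of the surviving chain remains dominated by the equilibrium conditioned on $S$. Each step thus adds at most $\varepsilon$ to the exit probability, which proves eq. (7).

### B4 Relaxation time

Equation (4) always gives $T\ge1/2$, so we may assume $B\ge1$. Choose a maximising triple in eq. (3), with $t_1$ and $t_3$ maximising $\ell$ on the two sides of $t_2$. Then

$$\ell(t_1)+\ell(t_3)-\ell(t_2)-\max_I\ell=B.$$

For likelihood tempering, apply eq. (4) to the indicator of $S$. This gives $T\ge[1-\Pr(S)]/\varepsilon$. The complement of $S$ contains the event that the replica at $\beta=1$ has $t\in[t_1,t_2]$. This interval has length at least $2/N$, so eq. (B1) gives

$$1-\Pr(S)\ge\frac{\exp[\ell(t_1)-\max_I\ell]}{2NL}.$$

Equation (6) follows.

For posterior tempering with nonincreasing $m$, use the fixed boundary $c_\beta=t_2$. Equation (9) gives $\phi(\beta,t_2)\le\phi(\beta,t_3)-\Delta$. Hyperparameter moves are bounded as before, and exchanges cannot leave $S$. For nondecreasing $m$, interchange the two sides and the roles of $t_1$ and $t_3$. ∎

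The extension in §5 follows in the same way. An invariant update of one replica that changes $t$ by at most $\delta$ can leave $S$ only from within distance $\delta$ of $c_\beta$. Since $|\partial_t\phi|\le N$, this has conditional probability at most $\varepsilon e^{N\delta}$.

## APPENDIX C: MAXIMISATION OF THE BARRIER

### C1 Maximisation over the data

Equation (1) can be written as

$$e^{2\ell/N}=\frac hg,\qquad h(\alpha^2)=\Big(\sum_i\frac{y_i^2}{\alpha^2+\lambda_i}\Big)^{-1}.$$

Both $h$ and $g$ are concave in $\alpha^2$. Indeed, $h$ is proportional to a weighted harmonic mean of positive affine functions, and $g$ is their geometric mean.

Suppose that $h/g\ge\kappa$ at two points of the search interval. Between them, $h$ is at least its own chord, which is at least $\kappa$ times the chord of $g$. The latter chord is at least $\bar g$. Thus $h/g\ge\kappa\bar g/g$ between the two points, which proves the bound in (i).

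For data along an eigenvector with eigenvalue $\lambda_*$, we have $h\propto\bar g$. Taking $t_1=t_-$ and $t_3=t_+$ in eq. (3) then gives equality.

### C2 Maximisation over the observation equation

Write $\alpha^2=(1-\theta)e^{t_-}+\theta e^{t_+}$, and put

$$\xi_i=\ln\frac{e^{t_+}+\lambda_i}{e^{t_-}+\lambda_i}\in[0,L],\qquad F(\xi)=\ln(1-\theta+\theta e^\xi).$$

Then

$$\ln(g/\bar g)=\frac1N\sum_iF(\xi_i)-F\Big(\frac1N\sum_i\xi_i\Big).$$

At most $M$ of the $\lambda_i$ are nonzero. The mean of the $\xi_i$ is therefore $(1-q)L$ for some $q\le\min(M/N,1)$. The function $F$ is convex with $F(0)=0$, so $F(\xi_i)\le\xi_iF(L)/L$. Hence

$$\ln(g/\bar g)\le(1-q)F(L)-F\big((1-q)L\big)\le b(M/N). \tag{C1}$$

For the lower bound, take a maximising $q$ in eq. (10) with $r=M/N$. It lies in $(0,1)$. Put $g_0=(\alpha^2)^{1-q}$, and write its chord as a multiple of $\alpha^2+\lambda_0$, where $\lambda_0>0$. The function

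$$\ell_0=\frac N2\ln\frac{\alpha^2+\lambda_0}{g_0}$$

has barrier $(N/2)\,b(M/N)$, by the argument of §C1.

Let $j=\lceil qN\rceil\le\min(M,N)$. Choose $\mathbf H$ so that $j-1$ of the $\lambda_i$ tend to infinity, one equals $\lambda_0$ and the rest vanish. Place the data along the eigenvector of $\lambda_0$. In the limit,

$$(\ell-\ell_0)'=\frac12\Big(j-qN-\frac{\alpha^2}{\alpha^2+\lambda_0}\Big)\in\Big[-\frac12,\frac12\Big].$$

The two barriers therefore differ by at most $L/2$, which proves (ii).

### C3 Evaluation of $b$

For $0<\theta<1$, the middle expression in eq. (C1) equals $\int_0^LF''(\xi)\Omega(\xi)\,d\xi$. Here $\Omega$ is the triangular function that vanishes at $0$ and $L$ and has height $q(1-q)L$ at $(1-q)L$.

The function $F''$ is a translate of $1/[4\cosh^2(\xi/2)]$. Its integral over any interval of length $zL$ is thus at most $\tanh(zL/4)$. Integrating over the level sets of $\Omega$, we obtain

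$$\int_0^LF''\Omega\,d\xi\le q(1-q)L\int_0^1\tanh\frac{zL}4\,dz=4q(1-q)\ln\cosh\frac L4.$$

Equality holds for $q=1/2$ and $\theta=1/(1+e^{L/2})$, which centres $F''$ at $L/2$. For this $\theta$, the middle expression in eq. (C1) is concave in $q$ and vanishes at $q=0$. It is therefore at least $2q\ln\cosh(L/4)$ for $q\le1/2$. This proves (iii). ∎

## APPENDIX D: AVERAGE OVER DATA GENERATED BY THE MODEL

The argument adapts the idea of monotone likelihood ratios (Karlin & Rubin 1956). Let $t_*=\ln(\sigma_0^2/\rho_0^2)$. Under the model, $y_i=\sigma_0z_i/\sqrt{A_i(t_*)}$ with independent standard Gaussian variables $z_i$.

Suppose that $t'$ lies between $t_*$ and $t$. Put

$$w_i=\frac{A_i(t')}{A_i(t_*)},\qquad c_i=\frac{A_i(t)}{A_i(t')}.$$

As functions of $\lambda_i$, these ratios are either both nondecreasing or both nonincreasing. Chebyshev's sum inequality with weights $z_i^2$ therefore gives

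$$\frac{s(t)}{s(t')}=\frac{\sum_iz_i^2w_ic_i}{\sum_iz_i^2w_i}\ge\frac{\sum_iz_i^2c_i}{\sum_iz_i^2}.$$

With $\boldsymbol\omega=\mathbf z/|\mathbf z|$, it follows that

$$e^{\ell(t)-\ell(t')}\le\prod_ic_i^{1/2}\Big(\sum_ic_i\omega_i^2\Big)^{-N/2}.$$

In polar coordinates, the right-hand side is the density of the direction of an $\mathcal N(\mathbf 0,\operatorname{diag}(c_i^{-1}))$ vector, relative to the uniform distribution on the sphere. Since $\boldsymbol\omega$ is uniform,

$$\mathbb E\,e^{\ell(t)-\ell(t')}\le1. \tag{D1}$$

Let $t_0$ be the point of $I$ nearest to $t_*$. Every $t'$ between $t_0$ and a point $t\in I$ also lies between $t_*$ and $t$. Equations (A3) and (D1) then give $\mathbb E\,\Xi(t_0)\le L^2/2$. Taking the expectation of eq. (A4) proves eq. (13). ∎
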